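# Knowing a Uniformly Random Timeline Is Worth Only a Logarithmic Factor in Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An aggregate network records who met whom and how often, but not in what order. Habiba and Berger-Wolf asked how much the missing order matters for the spread of a process, and whether influential individuals can be found without it. We answer this question for the progressive Independent Cascade model when the contacts of an arbitrary network, directed or undirected, occur one at a time in uniformly random order. With $n$ individuals, $k$ seeds and transmission probability at most $p$ per contact, knowing the order improves the optimal expected spread by a factor $O(1+p\log(n/k))$. The bound is tight for all $n$, $k$ and $p$. Even knowing the outcome of every transmission in advance gains only $O(\log(n/k))$, although in a static cascade such knowledge can gain a power of $n$.

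The upper bounds follow from a new inequality for first-passage percolation on any finite graph, with independent atomless delays of nondecreasing hazard rate. A change of measure of relative entropy $h$ is worth, up to an absolute constant factor, at most $h$ additional seeds on average. It follows that the volume of a first-passage ball has exponential tails on the scale of the largest mean volume.

## 1 Introduction

This paper is about what is lost when the order of the interactions in a population is not recorded. An infection or a piece of news can travel along a chain of contacts only if they happen in the right order. Many data sets, however, give only the number of times each pair has met. The order is also unavailable whenever the initiators of a spread, the *seeds*, must be chosen before the contacts take place.

Kempe *et al.* [14] formulated the problem of choosing $k$ seeds to maximize the spread in a static network. Habiba and Berger-Wolf [11] carried it over to dynamic networks. In their experiments, seeds optimized for the static cascade on the aggregate network did poorly on the true timeline. They closed by asking how much, and under what circumstances, timing affects a spreading process, and how good initiators can be identified from aggregate data alone.

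Later work has studied the problem with a known timeline [9], and has measured on data the cost of not knowing it [8]. Reordering contacts at random is a standard null model for dynamic networks [12], and reachability under a random order is well understood on Erdős–Rényi graphs [5]. For static cascades, Akbarpour *et al.* [2] showed on classes of random graphs that a few extra seeds can replace knowledge of the network. Eckles *et al.* [7] bounded the number of queries needed to seed a general graph with an additive loss. We know of no published multiplicative bound on the value of the order that holds for every aggregate network and is smaller than a power of $n$.

We determine this value, up to a constant factor, when the order is uniformly random. If each contact transmits with probability at most $p$, its worst case over all networks is
$$\Theta\bigl(1+p\log(n/k)\bigr).$$
The lower bound holds on undirected forests with repeated contacts (Section 4). The upper bound does not depend on the topology or on the number of contacts (Section 5). It is attained by running the greedy algorithm on random reorderings of the contacts. We also bound the optimal spread under any other distribution of timelines, in terms of its relative entropy from the uniform one.

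The factor remains $O(\log(n/k))$ even against an observer who knows in advance which contacts will transmit. This has no static counterpart. The static cascade on the complete graph with probability $1/n$ is the critical random graph. There a fixed seed reaches $\Theta(n^{1/3})$ individuals in expectation, while the best seed in hindsight reaches $\Theta(n^{2/3})$ (see [13]). Thus a random order rules out this kind of critical behavior on every network.

Our main tool is an inequality for first-passage percolation, the model that also underlies influence maximization in continuous time [10]. The proof yields two facts about arbitrary finite graphs that may be of independent interest.

- Suppose the delays are independent and atomless with nondecreasing hazard rates, and let $\chi$ be the largest expected volume of a ball of a given radius. Then volumes have exponential tails on the scale $\chi$. The tree-graph method of Aizenman and Newman [1] gives the scale $\chi^2$.
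- With exponential delays, every passage time has a log-concave survival function. This strengthens the submultiplicativity used by Aldous [3] in his study of passage times on general weighted graphs.

We derive the second fact from a correlation inequality of van den Berg, Häggström and Kahn [4]. We also use three established ideas: obtaining tail bounds from entropy inequalities [16], expressing entropy as the cost of steering a Markov process [15], and the argument behind Shearer's inequality [6].

## 2 Definitions and Preliminaries

### 2.1 Aggregate and Dynamic Networks

**Definition 1** An *aggregate network* is a set $V$ of $n$ individuals and a finite multiset of *contacts*. Each contact $c$ is an ordered or unordered pair of distinct individuals and has a probability $p_c\in(0,1]$. A *timeline* $G$ is an ordering of the contacts, that is, a dynamic network with one contact in each timestep.

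Repeated contacts of one pair are distinct objects. We generate a uniformly random timeline by giving the contacts independent uniform times $T_c\in[0,1]$.

### 2.2 Models of Spread

#### 2.2.1 Independent Cascade Model.

We use the dynamic model of [11]. Each contact $c$ is *live* with probability $p_c$, independently of the other contacts and of the timeline. The seeds $S\subseteq V$ are active from the start. A live contact from an active individual activates the other individual, and an unordered contact works in either direction. Active individuals stay active.

Let $I(S)$ be the final active set. Define
$$\sigma_G(S)=\mathbb E\bigl[\,|I(S)|\ \big|\ G\,\bigr],\qquad \bar\sigma(S)=\mathbb E\,\sigma_G(S),$$
where the last expectation is over a uniformly random timeline. The function $\bar\sigma$ depends only on the aggregate network. It is an average of coverage functions, so it is monotone, submodular and subadditive.

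#### 2.2.2 First-Passage Model.

Each arc of a finite directed multigraph has an independent nonnegative *delay*. Let $d(A,v)$ be the least total delay of a path from the set $A$ to $v$. It is $0$ if $v\in A$ and $\infty$ if there is no path. The *ball* of radius $t$ is
$$B(A,t)=\{v:d(A,v)\le t\},\qquad\text{and}\qquad B(A)=B(A,1).$$

**Definition 2** A delay $X$ is *aging* if $\Pr(X>x)$ is continuous in $x$ and equals $\exp(-\int_0^x\lambda)$ for some nondecreasing $\lambda:[0,\infty)\to[0,\infty]$.

Exponential delays and uniform delays are aging.

### 2.3 Entropy and Correlation

We write $H(\nu\|\mu)=\int\ln(d\nu/d\mu)\,d\nu$ for relative entropy. We use its convexity, the chain rule, and the fact that applying a map to both measures cannot increase it.

We also use the following result.

**Theorem A** ([4], Theorem 3.2) *Let the arcs of a finite directed graph be open independently, and let $s\ne z$ be vertices. Let $K$ be the set of vertices reachable from $s$ by open paths. Conditionally on $z\notin K$, any two increasing functions of $K$ have nonnegative covariance.*

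## 3 Problem Statement

We compare three ways of choosing $k$ seeds for a uniformly random timeline.

**Knowing the aggregate network:** $\quad \mathrm{Agg}_k=\max_{|S|=k}\bar\sigma(S)$.

**Knowing the timeline:** $\quad \mathrm{Dyn}_k=\mathbb E\max_{|S|=k}\sigma_G(S)$.

**Knowing the timeline and the live contacts:** $\quad \mathrm{Hind}_k=\mathbb E\max_{|S|=k}|I(S)|$.

Clearly $\mathrm{Agg}_k\le\mathrm{Dyn}_k\le\mathrm{Hind}_k$. The middle quantity is the expected optimum of the Dynamic Influence Maximization problem of [11]. Throughout, put
$$\Lambda=1+\ln(n/k),\qquad C_0=850.$$

**Theorem 1** *Let $1\le k\le n$ and $0<p\le1$.*

*(a) Every aggregate network with $n$ individuals and all $p_c\le p$ satisfies*
$$\mathrm{Dyn}_k\le C_0(2+p\Lambda)\,\mathrm{Agg}_k,\qquad \mathrm{Hind}_k\le C_0(2+\Lambda)\,\mathrm{Agg}_k .$$

*(b) For the same networks, let $G$ have any distribution whose relative entropy from the uniform distribution is $D$. Then*
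$$\mathbb E\max_{|S|=k}\sigma_G(S)\le C_0\,(2+p\Lambda+pD/k)\,\mathrm{Agg}_k ,$$
*where $\mathrm{Agg}_k$ is still defined by the uniform distribution.*

*(c) There is an undirected aggregate network with $n$ individuals and all $p_c=p$ for which*
$$\mathrm{Dyn}_k\ge c_0(2+p\Lambda)\,\mathrm{Agg}_k,$$
*where $c_0>0$ is an absolute constant.*

Conditioning the uniform distribution on an event of probability $q$ gives $D=\ln(1/q)$. So (b) also shows, for every $y\ge0$, that at most a fraction $\exp(-yk/p)$ of all timelines have an optimum above $C_0(2+p\Lambda+y)\mathrm{Agg}_k$.

## 4 Lower Bound

We first prove Theorem 1(c). The network consists of many copies of a small tree. In a few of them, the contacts happen to be ordered from the root to the leaves.

Put $L=\ln(n/k)$. Since $\mathrm{Dyn}_k\ge\mathrm{Agg}_k$, we may assume that $pL$ exceeds a large absolute constant. Let
$$C_1=4\ln2\sum_{j\ge1}(j+1)\sqrt j\,2^{-j},$$
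and let $b\ge1$ be the largest integer with $C_12^b\le pL/4$.

Take a complete binary tree of height $b$. An edge of *level* $j$ joins heights $j$ and $j-1$. It carries $m_j=\lceil\sqrt j/p\rceil$ contacts, so that $\sqrt j\le pm_j\le2\sqrt j$. Attach $2^b$ pendant individuals to each leaf, each by $m_1$ contacts. This component has at most $2\cdot4^b$ individuals. The network has $\lfloor n/(2\cdot4^b)\rfloor$ copies of it, and the remaining individuals are isolated.

**Seeds chosen from the aggregate network.** Fix a seed. There are at most $2^i$ leaves for which the path from the seed has greatest height $i$. Such a path ends by descending through levels $i,\dots,1$. These edges contain live contacts in increasing order with probability at most
$$\frac1{i!}\prod_{j\le i}pm_j\le \frac{2^i}{\sqrt{i!}}.$$
The expected number of active leaves is therefore at most $\sum_i4^i/\sqrt{i!}=O(1)$. A pendant individual other than the seed is active only if its leaf is. Hence one seed has spread $O(2^b)$, and $\mathrm{Agg}_k=O(k2^b)$.

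**Seeds chosen from the timeline.** Call a copy *ordered* if, for every $j$, all its contacts of level $j$ have times in $(2^{-j-1},2^{-j}]$. There are $2^{b-j+1}$ edges of level $j$. So the copies are ordered independently, each with probability
$$\prod_{j=1}^b2^{-(j+1)m_j2^{b-j+1}}\ \ge\ \exp(-C_12^b/p)\ \ge\ \exp(-L/4).$$
Since $2^b\le L$ and $L$ is large, the expected number of ordered copies is at least $k\exp(3L/4)/(4L^2)\ge8k$. By Chebyshev's inequality, at least $k$ copies are ordered with probability at least $1/2$. In that case we seed the roots of the first $k$ of them.

In an ordered copy, the root activates a given leaf by time $1/2$ with probability at least $\prod_{j\ge1}(1-\exp(-\sqrt j))>0$. Independently, a given pendant individual has a live contact after time $1/2$ with probability at least $1-\exp(-1/2)$. Our choice of seeds does not depend on which contacts are live, so $\mathrm{Dyn}_k=\Omega(k4^b)$. The ratio is $\Omega(2^b)=\Omega(pL)$, which proves (c). ∎

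Some assumption on the order is needed for any logarithmic upper bound. Take an undirected cycle with $n=m^2$ individuals, $m$ even, one contact per edge and $p=1$. Choose a uniformly random arc of $m$ edges and schedule them first, in clockwise order. Then schedule the remaining odd edges, followed by the remaining even edges. The best seed reaches more than $m$ individuals, while any fixed seed reaches $O(1)$ in expectation.

## 5 Upper Bound

### 5.1 The Overall Approach

#### 5.1.1 Exchanging entropy for seeds.

An informed observer selects one of at most $\exp(k\Lambda)$ seed sets. Conditioning on that selection changes the law of the spread by at most $k\Lambda$ in relative entropy, on average. We show that each unit of entropy can be replaced by one seed.

**Theorem 2** *Consider the first-passage model with aging delays. Let $\mu$ be the law of $B(S)$, and let $\nu$ be any law on sets of vertices with $H(\nu\|\mu)=h<\infty$. There is a random set $Z$, independent of the delays, such that $\mathbb E|Z|\le h$ and, for every vertex $\ell$,*
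$$\nu(\{A:\ell\in A\})\ \le\ C_0\Pr\bigl(\ell\in B(S\cup Z)\bigr).$$

**Corollary 1** *With aging delays, fix $t>0$ and let $\chi=\max_v\mathbb E|B(\{v\},t)|$. For every $S$ and every $y\ge0$,*
$$\Pr\Bigl(|B(S,t)|\ge C_0\bigl(\mathbb E|B(S,t)|+y\chi\bigr)\Bigr)\le\exp(-y).$$

**Proof.** Rescale time so that $t=1$. Suppose the event has probability $q>0$, and let $\nu$ be $\mu$ conditioned on it. Summing Theorem 2 over $\ell$ gives
$$C_0(\mathbb E|B(S)|+y\chi)\le C_0\bigl(\mathbb E|B(S)|+\chi\ln(1/q)\bigr).$$
Hence $q\le\exp(-y)$. ∎

The idea behind Theorem 2 is the following. Suppose that good luck activates $v$ at time $t$. A seed placed at $v$ starts at time $0$, so it has $t$ units of time to spare. We use this time in two ways. We run a window of length proportional to $t$ at double intensity, and we try a range of starting times for the rest of the process.

Doubling pays for the luck within the window, at a cost comparable to a variance. Varying the starting time confines that variance to outcomes which reach the target with about $t$ time units to spare. We can then add up the costs of arbitrarily many windows, of geometrically increasing lengths, and lose only a constant factor.

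#### 5.1.2 The algorithm.

To estimate $\bar\sigma$, repeatedly shuffle the contacts and simulate the cascade. Choose $k$ seeds greedily from these estimates. By the standard analysis [14, 17], polynomially many samples give, with high probability, a set of value at least $(1-1/\mathrm e-\epsilon)\mathrm{Agg}_k$. By Theorem 1(a), its expected spread under a uniformly random order is $\Omega(\mathrm{Dyn}_k/(2+p\Lambda))$. The algorithm reads only the aggregate network, but it does not optimize the static cascade on that network.

### 5.2 The First-Passage Model with Exponential Delays

In this section arc $e$ has an exponential delay of rate $w_e$. The ball $B(S,t)$ is then a Markov chain in $t$, in which each arc leaving the current set adds its head at rate $w_e$.

We use the usual graphical construction. Each arc $e$ carries *arrows* at the times of an independent Poisson process of rate $w_e$ on $\mathbb R$. Fix a target $\ell$. For $x\le y$, a set $A$ *succeeds on* $[x,y]$ if $\ell\in A$, or if a chain of arrows with increasing times in $[x,y]$ leads from $A$ to $\ell$. Otherwise it *fails*. If $y<x$, every set fails. For all real $r$, put
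$$F(A,r)=\Pr(A\text{ fails on }[0,r])=\Pr(d(A,\ell)>r).$$
The law of a random set is determined by its probabilities of avoiding each set $A$. So the set of vertices that succeed on an interval of length $r$ has the law of $\{v:d(v,\ell)\le r\}$.

#### 5.2.1 Overlapping intervals.

**Lemma 1** *For every $A$, every real $r$ and every $\delta\ge0$,*
$$\Pr\bigl(A\text{ fails on both }[0,r]\text{ and }[\delta,r+\delta]\bigr)\cdot F(A,r-\delta)\ \le\ F(A,r)^2. \tag{1}$$
*If $\ell\notin A$, then $F(A,\cdot)$ is log-concave.*

**Proof.** Inequality (1) is trivial if $r<0$ or $\ell\in A$. If $\delta\ge r\ge0$, it follows from independence. So assume $0\le\delta<r$ and $\ell\notin A$.

First consider the setting of Theorem A. Take vertices $s',s,z,z'$ such that the arcs $s'\to s$ and $z\to z'$ are always open. Let
$$N_0=\{s\not\to z\},\qquad N_1=\{s'\not\to z\},\qquad N_2=\{s\not\to z'\},$$
so that $N_1,N_2\subseteq N_0$. Condition on the set $K$ reachable from $s$, with $z\notin K$. An open path from $s'$ to $z$ must avoid $K$, and the arcs with tails outside $K$ are unaffected by the conditioning. Thus $\Pr(N_1\mid K)$ is the probability that no such path exists after $K$ is deleted. This is increasing in $K$, while the indicator of $N_2$ is decreasing in $K$. Theorem A gives
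$$\Pr(N_1\cap N_2)\Pr(N_0)\le\Pr(N_1)\Pr(N_2). \tag{2}$$

Now divide $[0,r+\delta]$ into short cells, with $\delta$ and $r$ among the division points. Place a copy of the vertex set at each division point. Join consecutive copies of each vertex by an arc that is always open. Across each cell, place a copy of each arc $e$, which is open when $e$ has an arrow in that cell.

Join $s'$ to $s$ and to the copy of $A$ at time $0$, and join $s$ to the copy of $A$ at time $\delta$, all by open arcs. Let $z$ and $z'$ be the copies of $\ell$ at times $r$ and $r+\delta$. As the mesh tends to zero, the probability that some cell contains two arrows tends to zero. So (2) converges to (1).

Failure on $[0,r+\delta]$ implies both failures in (1). Hence $F(A,r+\delta)F(A,r-\delta)\le F(A,r)^2$. When $\ell\notin A$, the function $F(A,\cdot)$ is positive and continuous, so it is log-concave. ∎

Put $\theta=1/100$. For $g\ge0$, define
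$$U(A,r,g)=\frac{F(A,r)^2}{F(A,r-g)},$$
with $U=0$ when $F(A,r)=0$, and define
$$W(A,r,g)=(1-2\theta)\bigl(1-F(A,r)\bigr)+\theta\bigl(1-U(A,r,g)\bigr).$$
These functions have three properties that we need.

**(P1)** We have $(1-\theta)(1-F(A,r))\le W(A,r,g)\le1-F(A,r)$. This follows from $F^2\le U\le F$.

**(P2)** The function $U(A,r,g)$ is nonincreasing in $r$. For $\ell\notin A$, both $F(A,r)$ and $F(A,r)/F(A,r-g)$ are nonincreasing, the latter by Lemma 1. For $\ell\in A$, $U$ is the indicator of $r<0$.

**(P3)** For $0\le\delta\le g$,
$$W(A,r,g)-W(A,r,\delta)\le\theta\,\bigl(F(A,r-g)-F(A,r-\delta)\bigr).$$
If $F(A,r)=0$, the left side is zero. Otherwise it equals the right side multiplied by $F(A,r)^2/(F(A,r-g)F(A,r-\delta))\le1$.

#### 5.2.2 The additional seeds.

Let $\nu'=(\nu+\mu)/2$. Then $\nu\le2\nu'$ and, by convexity, $H(\nu'\|\mu)\le h$. Write $\psi(\beta)=\beta\ln\beta-\beta+1$.

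**Lemma 2** *There is a Markov process $(A_t)_{0\le t\le1}$, with $A_0=S$ and $A_1\sim\nu'$, in which each arc $e$ leaving $A_t$ adds its head at rate $w_e\beta_e(A_t,t)$. The functions $\beta_e$ are positive, bounded and continuous in $t$. If*
$$\kappa_v(t)=\mathbb E\sum_{e=(u,v):\ u\in A_t,\ v\notin A_t}w_e\,\psi\bigl(\beta_e(A_t,t)\bigr),\qquad K_v=\int_0^1\kappa_v(t)\,dt,$$
*then $\sum_vK_v=H(\nu'\|\mu)$.*

**Proof.** Let $\rho=d\nu'/d\mu\ge1/2$, extended by $1$ outside the support of $\mu$. Put $\rho(A,t)=\mathbb E\rho(B(A,1-t))$. For $e=(u,v)$, take
$$\beta_e(A,t)=\rho(A\cup\{v\},t)/\rho(A,t).$$
This is the Doob transform of the ball process, so its final law is $\nu'$.

The backward equation reads $\partial_t\ln\rho(A,t)=-\sum_ew_e(\beta_e-1)$, where the sum is over the arcs leaving $A$. Jumps contribute $\sum_ew_e\beta_e\ln\beta_e$ to the drift of $\ln\rho(A_t,t)$. Therefore
$$\frac d{dt}\,\mathbb E\ln\rho(A_t,t)=\sum_v\kappa_v(t).$$
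Integrate over $[0,1]$ and use $\rho(S,0)=1$. ∎

Let $Z$ contain each vertex $v$ with probability $1-\exp(-K_v)$, independently of everything else. Then $\mathbb E|Z|\le h$, and the law of $Z$ does not depend on the target $\ell$. From now on, distances $d$ are computed with delays independent of $(A_t)$ and $Z$. Put
$$\gamma_v=\Pr\bigl(d(v,\ell)\le1\ \text{ and }\ d(v,\ell)<d(Z,\ell)\bigr).$$
We claim that
$$\sum_vK_v\gamma_v\le\Pr(d(Z,\ell)\le1). \tag{3}$$
Fix the delays, and list the vertices with $d(v,\ell)\le1$ as $v_1,v_2,\dots$ by increasing distance. The event defining $\gamma_{v_i}$ requires $v_1,\dots,v_i\notin Z$. Since $x\exp(-x)\le1-\exp(-x)$, its probability multiplied by $K_{v_i}$ is at most the probability that $v_i$ is the first member of $Z$ in the list. Summing over $i$ proves (3).

#### 5.2.3 One window.

**Lemma 3** *Let $[t,t+a]\subseteq[0,1]$ with $a>0$, and let $r\ge0$ satisfy $r+3a\le1$. Let $\delta=|o-o'|$, where $o,o'$ are uniform on $[0,a]$ and independent of each other and of everything else. Then*
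$$\begin{aligned}\mathbb E\,W(A_{t+a}\cup Z,r,\delta)\ \le\ &\mathbb E\,W(A_t\cup Z,r+a,2a)+\Pr\bigl(r-a<d(Z,\ell)\le r+3a\bigr)\\&+\frac2\theta\int_t^{t+a}\sum_v\kappa_v(\tau)\gamma_v\,d\tau .\end{aligned}$$

**Proof.** Let $\varphi(x)=x-\theta x^2$. This function is increasing and $1$-Lipschitz on $[0,1]$, and
$$\varphi(x)=(1-2\theta)x+\theta\bigl(1-(1-x)^2\bigr). \tag{4}$$

Take arrows $\xi$ on $[-2a,r+a]$, independent of $(A_\tau)$ and $Z$. In this proof, success refers to $\xi$. Let $Y_0(A)$ be the fraction of $o\in[0,a]$ for which $A\cup Z$ succeeds on $[o,o+r]$.

For $0\le y\le a$, keep each arrow in $[-2y,0)$ independently with probability $1/2$. Let $A^y$ be the set reached from $A$ by the kept arrows, and put
$$Y_y(A)=\mathbb E\bigl[Y_0(A^y)\mid\xi,Z\bigr].$$
Thus $Y_y$ is a random nondecreasing function from sets to $[0,1]$.

For $e=(u,v)$, write $e(A)=A\cup\{v\}$ if $u\in A$, and $e(A)=A$ otherwise. As $y$ grows, a new earliest arrow of $e$ appears at rate $2w_e$. It changes the function $Y$ to $(Y+Y\circ e)/2$.

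Let $R_y$ be the set of vertices that succeed on $[-2y,r+a]$, and let $E_y$ be the event $Z\cap R_y=\emptyset$. These events decrease as $y$ grows. If $v\notin R_y$, then $Y_y(A\cup\{v\})=Y_y(A)$ for every $A$.

*Step 1: interpolation.* For $\tau\in[t,t+a]$, put $y=t+a-\tau$ and
$$m(\tau)=\mathbb E\Bigl[\bigl(\varphi(1)-\varphi(Y_y(A_\tau))\bigr)\mathbf 1_{E_y}\Bigr].$$
The processes $A_\tau$ and $(Y_y,R_y,Z)$ are independent and have bounded jump rates, so $m$ is continuously differentiable.

Write $Y=Y_y(A_\tau)$ and $\Delta_e=Y_y(e(A_\tau))-Y\in[0,1]$. Increasing $\tau$ advances $A_\tau$ and decreases $y$. Decreasing $y$ can only enlarge $E_y$, and this makes a nonnegative contribution to $m'$. Dropping that contribution gives
$$m'(\tau)\ge-\mathbb E\Bigl[\mathbf 1_{E_y}\sum_ew_e\Bigl\{\beta_e\bigl(\varphi(Y+\Delta_e)-\varphi(Y)\bigr)-2\bigl(\varphi(Y+\tfrac12\Delta_e)-\varphi(Y)\bigr)\Bigr\}\Bigr],$$
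where the sum is over the arcs leaving $A_\tau$. The expression in braces equals
$$(\beta_e-1)\bigl(\varphi(Y+\Delta_e)-\varphi(Y)\bigr)-\tfrac12\theta\Delta_e^2 .$$
With $\alpha=\max(\beta_e-1,0)$, this is at most
$$\alpha\Delta_e-\tfrac12\theta\Delta_e^2\ \le\ \min\Bigl(\alpha,\frac{\alpha^2}{2\theta}\Bigr)\ \le\ \frac2\theta\,\psi(\beta_e).$$
The last step uses $\psi(1+\alpha)\ge\min(\alpha,\alpha^2)/3$.

The expression in braces vanishes unless the head $v$ of $e$ lies in $R_y$. The interval defining $R_y$ has length at most $r+3a\le1$, so $\Pr(v\in R_y,\ E_y)\le\gamma_v$. By independence,
$$m'(\tau)\ge-\frac2\theta\sum_v\kappa_v(\tau)\gamma_v. \tag{5}$$

*Step 2: the end of the window.* Fix $A$ and $Z$. The variable $1-Y_0(A)$ has mean $F(A\cup Z,r)$. Its second moment is the probability of failure for two independent starting times $o$ and $o'$. By Lemma 1, this is at most $\mathbb E_\delta U(A\cup Z,r,\delta)$. By (4),
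$$\mathbb E\,W(A_{t+a}\cup Z,r,\delta)\le\mathbb E\,\varphi(Y_0(A_{t+a}))\le\varphi(1)-m(t+a). \tag{6}$$

*Step 3: the start of the window.* Fix $A$ and $Z$, and put $A'=A\cup Z$. Arrows at half rate for time $2a$ act like arrows at full rate for time $a$. So $1-Y_a(A')$ has mean $F(A',r+a)$.

This variable vanishes when $A'$ succeeds on $[a,r]$, because that interval lies in $[o,o+r]$ for every $o\in[0,a]$. It is therefore nonzero with probability at most $F(A',r-a)$. By the Cauchy–Schwarz inequality, its second moment is at least $U(A',r+a,2a)$. Since $Y_a(A)\le Y_a(A')$, equation (4) gives
$$\mathbb E\,\varphi(Y_a(A_t))\le\mathbb E\,W(A_t\cup Z,r+a,2a).$$

If $Z$ succeeds on $[a,r]$, then $Y_a$ is identically $1$. So omitting the indicator from $m(t)$ changes it by at most the probability that $Z$ succeeds on $[-2a,r+a]$ and fails on $[a,r]$. Hence
$$\varphi(1)-m(t)\le\mathbb E\,W(A_t\cup Z,r+a,2a)+\Pr\bigl(r-a<d(Z,\ell)\le r+3a\bigr). \tag{7}$$
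Integrating (5) and combining it with (6) and (7) proves the lemma. ∎

#### 5.2.4 Adding up the windows.

Fix an integer $J$, and put $t_j=(5/4)^{j-J}$ for $0\le j\le J$. Let $\eta$ be an independent exponential variable of mean $1$. For $x\ge0$, define
$$\Phi_j(x)=\mathbb E\,W\bigl(A_{t_j}\cup Z,\ 1-t_j-x,\ t_j/2\bigr),\qquad \Psi_j=\Phi_j(0)+\mathbb E\,\Phi_j(t_j\eta).$$
The second term of $\Psi_j$ rewards reaching the target early. The reward becomes harder to earn as $j$ grows, and this pays for the change in the third argument of $W$ between windows.

Let $M=1-d(Z,\ell)$, and put
$$b_j(x)=\Pr\Bigl(x+\frac{t_j}2\le M<x+\frac{3t_j}2\Bigr),\qquad \Gamma_j=\int_{t_j}^{t_{j+1}}\sum_v\kappa_v(\tau)\gamma_v\,d\tau .$$

**Lemma 4** *For $0\le j<J$,*
$$\Psi_{j+1}\le\Psi_j+b_j(0)+\mathbb E\,b_j(t_j\eta)+400\,\Gamma_j .$$

**Proof.** Write $t=t_j$, $s=t_{j+1}$ and $a=s-t=t/4=s/5$. Let $\delta$ be as in Lemma 3, so that $\delta\le a\le s/2$. Let
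$$Q=1-s-d(A_s\cup Z,\ell)$$
be the time to spare when the target is reached from $A_s\cup Z$.

Apply Lemma 3 with $r=1-s-x$. This is allowed when $r\ge0$, because $r+3a=1-t/2-x\le1$. Then apply (P3) with $g=s/2$. We obtain
$$\Phi_{j+1}(x)\le\Phi_j(x)+\theta\Pr\bigl(x+\delta\le Q<x+s/2\bigr)+b_j(x)+200\,\Gamma_j. \tag{8}$$
If $r<0$, the left side is zero by (P1). So (8) holds for every $x\ge0$.

Add (8) at $x=0$ to its average over $x=t\eta$. By (P2),
$$\mathbb E\,\Phi_{j+1}(s\eta)\le\mathbb E\,\Phi_{j+1}(t\eta)-(1-2\theta)\Pr(t\eta\le Q<s\eta).$$
It therefore suffices to prove that
$$\theta\Bigl[\Pr(\delta\le Q<s/2)+\Pr(t\eta\le Q<t\eta+s/2)\Bigr]\le(1-2\theta)\Pr(t\eta\le Q<s\eta). \tag{9}$$

Condition on $Q$. If $Q\le0$, all three probabilities are zero. Otherwise write $Q=ys$ and $f=y\exp(-5y/4)$.

- The first probability is zero unless $y<1/2$, and is at most $2Q/a=10y$. So it is at most $10\exp(5/8)f$.
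- In the second, $t\eta$ lies in an interval of length at most $Q$, on which its density is at most $t^{-1}\exp(-(Q-s/2)/t)$. So this probability is at most $\frac54\exp(5/8)f$.
- The probability on the right is $\exp(-y)-\exp(-5y/4)\ge f/4$.

The left side of (9) is thus at most $0.22f$, and the right side is at least $0.245f$. ∎

**Proof of Theorem 2 for exponential delays.** Let $P=\Pr(d(S\cup Z,\ell)\le1)$. By (3), $\sum_j\Gamma_j\le P$.

To sum the terms $b_j$, condition on $M$. They all vanish unless $M>0$. For $M>0$, at most five indices satisfy $1/2\le M/t_j<3/2$, since $(5/4)^5>3$. These contribute at most $5$ to $\sum_jb_j(0)$ and at most $5$ to $\sum_j\mathbb E\,b_j(t_j\eta)$. Indices with $M/t_j<1/2$ contribute nothing.

Each remaining index contributes only to the second sum, and contributes at most $\exp(3/2-M/t_j)$. The ratios $M/t_j$ for these indices, in increasing order, are at least $3/2+3i/8$ for $i=0,1,\dots$. Their total contribution is at most $\sum_{i\ge0}\exp(-3i/8)<4$. Altogether,
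$$\sum_j\bigl(b_j(0)+\mathbb E\,b_j(t_j\eta)\bigr)\le14\Pr(M>0)\le14P.$$

Lemma 4 now gives $\Psi_J\le\Psi_0+414P$. By (P1),
$$\Psi_J\ge0.99\Pr(\ell\in A_1),\qquad \Psi_0\le2P+2\Pr(A_{t_0}\ne S).$$
The process $(A_t)$ has bounded rates, so $\Pr(A_{t_0}\ne S)\to0$ as $J\to\infty$. Hence $\Pr(\ell\in A_1)\le416P/0.99$. Since $A_1\sim\nu'$ and $\nu\le2\nu'$, the theorem follows. ∎

### 5.3 The First-Passage Model with Aging Delays

The constant just obtained does not depend on the size of the graph. We can therefore build aging delays out of exponential ones.

A nondecreasing hazard rate is, almost everywhere, an increasing limit of finite sums $\sum_i\lambda_i\mathbf 1_{\{x>x_i\}}$ with $\lambda_i>0$. Such a sum is the hazard rate of $\min_i(x_i+X_i)$, where the $X_i$ are independent exponentials of rates $\lambda_i$. Each constant $x_i>0$ is the limit in distribution of a sum of $N$ independent exponentials of mean $x_i/N$.

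So we may replace each arc by finitely many internally disjoint directed paths with exponential delays. This gives a sequence of graphs, indexed by $N$, in which the delay across each replaced arc converges in distribution to the original delay. Let $V$ be the original vertex set, and let $B_N$ denote balls in the $N$th graph. Distances are continuous functions of the delays, and the original distances have no atom at $1$. Hence $B_N(A)\cap V$ converges in distribution to $B(A)$ for every $A\subseteq V$.

Let $\rho=d\nu/d\mu$, extended by zero outside the support of $\mu$. Let $\nu_N$ have density proportional to $\rho(\,\cdot\cap V)$ with respect to the law of $B_N(S)$. Its relative entropy tends to $h$. For each $\ell\in V$, the $\nu_N$-probability of containing $\ell$ tends to the corresponding $\nu$-probability.

Section 5.2 supplies a random set $Z_N$ for $\nu_N$. Replace each auxiliary vertex in $Z_N$ by the head of the arc from which it came. This increases neither $|Z_N|$ nor its distance to any $\ell\in V$. The resulting laws on subsets of $V$ have a convergent subsequence, and its limit is the required law of $Z$. This completes the proof of Theorem 2. ∎

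### 5.4 The Independent Cascade Model

Given an aggregate network, form a first-passage model with one arc for each ordered contact and two opposite arcs for each unordered contact. Give each arc of contact $c$ an independent delay that is uniform on $[0,1/p_c]$. These delays are aging.

**Lemma 5** *For each fixed $S$, the set $I(S)$ under a uniformly random timeline has the law of $B(S)$.*

**Proof.** In both models, process the individuals in order of activation, as in Dijkstra's algorithm. Suppose $u$ is processed with activation time $\tau\le1$. Examine its contacts, or its arcs, to unprocessed individuals. None of these has been examined before.

A contact $c$ offers the activation time $T_c$ if it is live and $T_c>\tau$. An arc offers $\tau$ plus its delay, and we ignore offers later than $1$. In both models the offers are independent, and each has density $p_c$ on $(\tau,1]$, with no offer otherwise. So the two explorations have the same law. ∎

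The joint laws for different seed sets need not agree. We will use Lemma 5 for one seed set at a time.

The factor $p$ in Theorem 1 arises because the cascade depends only on the times of the live contacts. Let $O$ record the set of live contacts together with their times.

**Lemma 6** *Suppose the law of the times $(T_c)$ has relative entropy $h$ from the uniform product law, and all $p_c\le p$. Then the resulting law of $O$ has relative entropy at most $ph$ from its law under independent uniform times.*

**Proof.** Index the contacts in a fixed way. Let $h_c$ be the expected relative entropy, from the uniform law, of the conditional law of $T_c$ given all times of smaller index. By the chain rule, $\sum_ch_c=h$.

By convexity, conditioning on fewer variables cannot increase this expected relative entropy. So the times of any fixed set $\mathcal L$ of contacts have relative entropy at most $\sum_{c\in\mathcal L}h_c$. The live set is independent of the times and has the same law in both cases. Averaging over it gives the bound $\sum_cp_ch_c\le ph$. ∎

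**Proof of Theorem 1(a) and (b).** Let $|S|=k$, and let $\mu_S$ be the law of $I(S)$ under a uniformly random timeline. Suppose that $H(\nu\|\mu_S)\le h$. Apply Lemma 5 and Theorem 2, sum over $\ell$, and split $Z$ into sets of size at most $k$. By subadditivity,
$$\mathbb E_{A\sim\nu}|A|\ \le\ C_0\,\mathbb E\,\bar\sigma(S\cup Z)\ \le\ C_0(2+h/k)\,\mathrm{Agg}_k. \tag{10}$$

For (b), let $S^*$ maximize $\sigma_G$, with ties broken by a fixed rule. For each possible value $S$, let $D_S$ be the relative entropy of the law of $G$ given $S^*=S$ from the uniform law. Since $S^*$ is a function of $G$,
$$\mathbb E\,D_{S^*}=D+\sum_S\Pr(S^*=S)\ln\frac1{\Pr(S^*=S)}\ \le\ D+\ln\binom nk\ \le\ D+k\Lambda .$$

Given $G$, assign times to the contacts by sorting independent uniform variables. Conditionally on $S^*=S$, these times have relative entropy $D_S$ from the uniform product law, and they remain independent of the live set. The set $I(S)$ is a function of $O$. By Lemma 6, its conditional law has relative entropy at most $pD_S$ from $\mu_S$. Apply (10) and average over $S$. This proves (b), and the case $D=0$ is the first inequality of (a).

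For the second inequality of (a), let $S^*$ maximize $|I(S)|$. The law of $I(S)$ given $S^*=S$ has density at most $1/\Pr(S^*=S)$ with respect to $\mu_S$. Its relative entropy is therefore at most $\ln(1/\Pr(S^*=S))$, which averages to at most $k\Lambda$. Apply (10) once more. ∎

## 6 Conclusions and Future Work

For the progressive Independent Cascade model under a uniformly random order of contacts, the worst-case value of knowing the timeline is $\Theta(1+p\log(n/k))$. When $p\log(n/k)$ is bounded, the aggregate network alone identifies seeds that are optimal in expectation up to a constant factor. When it is large, the timeline can matter, but by no more than a logarithmic factor.

Recorded timelines are usually not uniformly random, and the example at the end of Section 4 shows that a structured order can be worth a power of $n$. Theorem 1(b) limits the optimal spread in terms of the amount of such structure. It does not guarantee that seeds chosen by shuffling do well on a structured timeline. It would be useful to have such a guarantee for bursty or periodic contacts.

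Several other questions remain. We have not optimized $C_0$, and we do not know whether $\mathrm{Dyn}_k/\mathrm{Agg}_k$ tends to $1$, uniformly over networks, as $p\Lambda\to0$. Our proof also relies on active individuals staying active and on each activation needing only one live contact. Models with recovery, and the Linear Threshold model, will require other ideas.
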